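# A Short Proof of the Sidiropoulos–Liu Identifiability Theorem for Vandermonde-Constrained PARAFAC

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sidiropoulos and Liu gave a Kruskal-rank condition under which a trilinear decomposition with nonzero terms and a Vandermonde factor with distinct generators is unique among decompositions with a Vandermonde factor in the same mode. We prove their theorem from first principles, using one dimension count and one choice of polynomial. The proof needs no data smoothing, Khatri–Rao rank bound, eigenvector argument, or appeal to Kruskal's theorem. It also allows the Kruskal-ranks to be replaced by ordinary ranks: under the same assumptions, an $F$-term decomposition is unique if the number of Vandermonde rows plus the ranks of the other two factors is at least $2F+2$.**

***Index Terms*—Blind beamforming, identifiability, invariant subspaces, PARAFAC, Vandermonde matrices.**

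## I. Introduction

BLIND beamforming asks a receiver to separate the signals reaching an antenna array when the channel is unknown. For incoherent multipath with small delay spread, the noiseless samples form a three-way array with one rank-one term per ray. Whether the samples determine the signals is therefore a question about uniqueness of a parallel factor (PARAFAC) decomposition.

Rays from one source carry the same symbols, so one factor has proportional columns and Kruskal's uniqueness condition [2] fails. Sidiropoulos and Liu [1] showed that Vandermonde structure in another factor makes up for this. Their main result is [1, Theorem 2], and its proof is our subject.

Two routes to that result are available:

i) The original proof smooths the data into a larger array, bounds the Kruskal-rank of a Khatri–Rao product, applies Kruskal's theorem, and optimizes the smoothing factor. Kruskal's theorem has since received more accessible proofs [3]–[5], but each is a substantial argument.

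ii) Sørensen and De Lathauwer [6] also smooth the data, but replace Kruskal's theorem by a shift-invariance (ESPRIT) argument. A recent survey [7] presents their criterion. Together with the Khatri–Rao bound and a suitable smoothing factor, it gives the simplest earlier proof that we know.

Both routes factor a smoothed data matrix, establish rank properties of the factors, and then remove the ambiguity of the factorization. Their steps are listed at the end of the Appendix. We avoid the factorization altogether. Subtracting two candidate decompositions produces a chain of subspaces that has too little room to grow at every step. Once the chain stalls, a polynomial isolates each term.

The chain argument itself is classical. Forming the difference of two systems and following an increasing chain of subspaces is the standard equivalence test for weighted automata [8], [9]; see [10, Sec. 2]. The same count bounds controllability and observability indices [11], and the determination of a linear system by finitely many samples is the subject of partial realization theory [12]. What we add is the observation that one such count, with one factor controlling each end of the chain, proves the entire theorem of [1].

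This paper provides:

- a self-contained proof of [1, Theorem 2], in a stronger form with ranks in place of Kruskal-ranks (Theorem 2);
- the corresponding forms of the two-Vandermonde theorem and the beamforming corollaries of [1] (Theorem 3 and Corollary 1).

All of these assume nonzero terms and distinct generators, and they assert uniqueness within the Vandermonde-constrained model.

### A. Organization

Section II recalls the beamforming model. Section III defines identifiability and states the theorem of [1]. Our results appear in Section IV and are summarized in Section V. The Appendix contains the proofs, none of which relies on a cited result.

### B. Notation

Matrices are complex, and $(\cdot)^T$ is the transpose without conjugation. The $f$th column of $\mathbf B$ is $\mathbf b_f$, and its rank is $r_{\mathbf B}$. Its Kruskal-rank $k_{\mathbf B}$ is the largest $k$, at most the number of columns, such that any $k$ columns are linearly independent. Thus $k_{\mathbf B}\le r_{\mathbf B}$, and $k_{\mathbf B}\ge1$ exactly when no column is zero.

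Rows are numbered from $0$, and $\mathbf D_i(\mathbf A)$ is the diagonal matrix holding row $i$ of $\mathbf A$. A matrix is *Vandermonde with generators* $a_1,\dots,a_F$ if its $(i,f)$ entry is $a_f^{\,i}$, with $0^0=1$.

## II. Data Model for Blind Beamforming

We use the model of [13], as presented in [1]. There are $\rho$ sources, each with at least one ray, and $r$ rays in total. The receiver has $M$ antennas and takes $P$ samples per symbol during $N$ symbol periods. The noiseless data are

$$
\mathbf X_p=\mathbf A_\theta\,\mathbf D_p(\mathbf T)\,\mathbf{\Gamma J S},\qquad p=0,\dots,P-1. \tag{1}
$$

Here $\mathbf A_\theta$ ($M\times r$) holds the steering vectors, $\mathbf T$ ($P\times r$) the temporal signatures, and $\mathbf S$ ($\rho\times N$) the symbols. The diagonal matrix $\mathbf\Gamma$ holds the path gains. The $r\times\rho$ matrix $\mathbf J$ has a one in position $(\ell,s)$ if ray $\ell$ comes from source $s$, and zeros elsewhere.

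For a uniform linear array, $\mathbf A_\theta$ is Vandermonde. In the frequency-domain version of the model, $\mathbf T$ is Vandermonde, with generators determined by the delays.

## III. Background on PARAFAC with a Vandermonde Factor

Let $\mathbf A$, $\mathbf B$, $\mathbf C$ have sizes $I\times F$, $J\times F$, $K\times F$, and let $\mathbf A$ be Vandermonde with generators $a_1,\dots,a_F$. The associated three-way array has slices

$$
\mathbf X_i=\mathbf B\mathbf D_i(\mathbf A)\mathbf C^T=\sum_{f=1}^F a_f^{\,i}\,\mathbf b_f\mathbf c_f^T,\qquad i=0,\dots,I-1. \tag{2}
$$

*Definition 1:* A *competitor* is a triple $(\mathbf A',\mathbf B',\mathbf C')$ with $F'\le F$ columns that gives the same slices and has $\mathbf A'$ Vandermonde. Its generators $a'_g$ may be repeated or zero, and $\mathbf B'$, $\mathbf C'$ are unrestricted. The decomposition (2) is *identifiable* if every competitor has $F'=F$ and, after a common permutation of its columns,

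$$
a'_f=a_f,\qquad \mathbf b'_f=\lambda_f\mathbf b_f,\qquad \mathbf c'_f=\lambda_f^{-1}\mathbf c_f,\qquad f=1,\dots,F,
$$

for some nonzero scalars $\lambda_f$.

Allowing scaled columns in $\mathbf A'$ adds no generality, since the scales can be moved into $\mathbf B'$.

*Theorem 1 ([1, Theorem 2]):* In (2), suppose that the generators are distinct and nonzero and that $\mathbf C$ has no zero column. The decomposition is identifiable whenever

$$
k_{\mathbf B}+\min(I+k_{\mathbf C},\,2F)\ge 2F+2. \tag{3}
$$

*Remark 1:* This statement spells out two conventions that are implicit in [1]. The proof there uses both, and the theorem is false without either.

- *Competitors are Vandermonde.* Smoothing a competitor requires this. For necessity, take $F=2$, $I=3$, $\mathbf B$ the $2\times2$ identity, and $\mathbf C=[1\ \ 1]$. Then (3) holds, but the data amount to the rank-two matrix $\mathbf A\mathbf B^T$, which has infinitely many inequivalent unconstrained factorizations.
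- *No column of $\mathbf C$ is zero.* This is a hypothesis of [1, Lemma 1]. If $\mathbf c_f=\mathbf 0$, the data do not depend on $a_f$ or $\mathbf b_f$.

## IV. Main Results

We need one lemma, which is the classical chain argument with the ranks at both ends taken into account.

*Lemma 1 (Stalled Chain):* Let $\mathbf U$, $\mathbf\Psi$, $\mathbf W$ have sizes $J\times n$, $n\times n$, $n\times K$, and let $I\ge1$. Suppose that $\mathbf U\mathbf\Psi^i\mathbf W=\mathbf 0$ for $i=0,\dots,I-1$, and that

$$
I+r_{\mathbf U}+r_{\mathbf W}\ge n+2.
$$

Then $\mathbf U\,p(\mathbf\Psi)\,\mathbf W=\mathbf 0$ for every polynomial $p$.

Applying the lemma to the difference of two decompositions gives the main result.

*Theorem 2:* In (2), suppose that the generators are distinct and that neither $\mathbf B$ nor $\mathbf C$ has a zero column. The decomposition is identifiable, in the sense of Definition 1, whenever

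$$
I+r_{\mathbf B}+r_{\mathbf C}\ge 2F+2. \tag{4}
$$

Theorem 1 is a special case, because a Kruskal-rank never exceeds the rank.

*Remark 2:* For $r_{\mathbf B}=1$, condition (4) reads $2F<I+r_{\mathbf C}$, which is the Wax–Ziskind condition [14] in the case of a uniform linear array. We have not seen (4) stated in general, although it can also be deduced from [6] and the observability-index bound in [11]. The contribution claimed here is the direct proof.

*Remark 3:* The constant in (4) cannot be lowered, as a version of Derksen's example [15] shows. Let $1\le J,K\le F$ and $I=2F+1-J-K$. Let $a_1,\dots,a_F$ be the roots of $z^F=1$, and $a'_1,\dots,a'_F$ the roots of $z^F=-1$. Together these are the $2F$th roots of unity, whose $d$th powers sum to zero for $1\le d\le 2F-1$. Hence

$$
\sum_{f=1}^F a_f^{\,i}\,a_f^{\,j}\,a_f^{\,k+1}=-\sum_{f=1}^F (a'_f)^{i}\,(a'_f)^{j}\,(a'_f)^{k+1}
$$

for $0\le i<I$, $0\le j<J$, $0\le k<K$. These are two decompositions of one array with no generator in common. They have $r_{\mathbf B}=J$ and $r_{\mathbf C}=K$, so $I+r_{\mathbf B}+r_{\mathbf C}=2F+1$.

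The next result treats two Vandermonde factors and contains [1, Theorem 3].

*Theorem 3:* In (2), suppose that $\mathbf A$ and $\mathbf B$ are both Vandermonde, each with distinct generators, and that $\mathbf C$ has no zero column. If

$$
I+J+r_{\mathbf C}\ge 2F+2,
$$

then the decomposition is identifiable among competitors in which $\mathbf A'$ and $\mathbf B'$ are both Vandermonde.

For the beamforming model, the two theorems give the following.

*Corollary 1:* In (1), suppose that all path gains, all rows of $\mathbf S$, and all columns of $\mathbf A_\theta$ and $\mathbf T$ are nonzero. Assume one of the following:

i) $\mathbf T$ is Vandermonde with distinct generators, and $P+r_{\mathbf A_\theta}+r_{\mathbf S}\ge2r+2$;

ii) $\mathbf A_\theta$ is Vandermonde with distinct generators, and $M+r_{\mathbf T}+r_{\mathbf S}\ge2r+2$;

iii) both are Vandermonde with distinct generators, and $M+P+r_{\mathbf S}\ge2r+2$.

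Then, among models with at most $r$ rays and the same Vandermonde constraints, the data determine $\mathbf T$, $\mathbf A_\theta$, and $(\mathbf{\Gamma JS})^T$ up to a common permutation and scaling of columns.

*Remark 4:* Using only $r_{\mathbf S}\ge1$ in i)–iii) recovers [1, Corollaries 1–3]. Setting $r_{\mathbf S}=r$ in iii) recovers [1, Corollary 4]. Ranks are useful here because a single source with two rays forces $k_{\mathbf C}=1$, whereas $r_{\mathbf C}=r_{\mathbf S}$. For four linearly independent sources with two rays each, iii) requires $M+P\ge14$, while [1, Corollary 3] requires $M+P\ge17$.

## V. Conclusions

The identifiability theorem of Sidiropoulos and Liu follows from a dimension count on the difference of two decompositions. The count involves only ordinary ranks. For nonzero terms and distinct generators, it therefore gives uniqueness in the Vandermonde-constrained model under the weaker condition (4).

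The argument concerns uniqueness only. The method of [6] also supplies an algorithm and covers many arrays that do not satisfy (4).

## Appendix

*Proof of Lemma 1:* Let $V_i$ be the column space of $[\mathbf W\ \ \mathbf{\Psi W}\ \cdots\ \mathbf\Psi^i\mathbf W]$. By hypothesis,

$$
V_0\subseteq V_1\subseteq\cdots\subseteq V_{I-1}\subseteq\ker\mathbf U .
$$

If the $I-1$ inclusions between the $V_i$ were all strict, we would have

$$
r_{\mathbf W}+I-1\le\dim V_{I-1}\le n-r_{\mathbf U},
$$

contrary to the assumed inequality. So $V_m=V_{m+1}$ for some $m\le I-2$, and then $\mathbf\Psi V_m\subseteq V_{m+1}=V_m$. Since $V_m$ contains the columns of $\mathbf W$ and is invariant under $\mathbf\Psi$, it contains the columns of $p(\mathbf\Psi)\mathbf W$ for every polynomial $p$. As $V_m\subseteq\ker\mathbf U$, the lemma follows. ■

*Proof of Theorem 2:* Given a competitor, put

$$
\mathbf U=[\mathbf B\ \ {-\mathbf B'}],\qquad
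\mathbf\Psi=\operatorname{diag}(a_1,\dots,a_F,a'_1,\dots,a'_{F'}),\qquad
\mathbf W=[\mathbf C\ \ \mathbf C']^T .
$$

Equality of the slices says that $\mathbf U\mathbf\Psi^i\mathbf W=\mathbf 0$ for $i=0,\dots,I-1$. Also $r_{\mathbf U}\ge r_{\mathbf B}$, $r_{\mathbf W}\ge r_{\mathbf C}$, and $n=F+F'\le2F$. By (4), Lemma 1 applies, so for every polynomial $p$,

$$
\sum_{f=1}^{F}p(a_f)\,\mathbf b_f\mathbf c_f^T=\sum_{g=1}^{F'}p(a'_g)\,\mathbf b'_g(\mathbf c'_g)^T .
$$

Fix $f$, and take $p(z)=\prod_\alpha (z-\alpha)/(a_f-\alpha)$, where $\alpha$ runs over the diagonal entries of $\mathbf\Psi$ that differ from $a_f$. Since $a_1,\dots,a_F$ are distinct, this gives

$$
\mathbf b_f\mathbf c_f^T=\sum_{g:\ a'_g=a_f}\mathbf b'_g(\mathbf c'_g)^T . \tag{5}
$$

The left side is nonzero, so each of the $F$ disjoint sets $\{g: a'_g=a_f\}$ is nonempty. There are only $F'\le F$ indices $g$, so $F'=F$ and each set has exactly one element. After reordering, $a'_f=a_f$ and (5) reads $\mathbf b'_f(\mathbf c'_f)^T=\mathbf b_f\mathbf c_f^T\ne\mathbf 0$. Hence $\mathbf b'_f=\lambda_f\mathbf b_f$ and $\mathbf c'_f=\lambda_f^{-1}\mathbf c_f$ for some $\lambda_f\neq0$. ■

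*Proof of Theorem 1:* Condition (3) gives $k_{\mathbf B}\ge2$, so $\mathbf B$ has no zero column. It also gives $I+k_{\mathbf B}+k_{\mathbf C}\ge2F+2$, which implies (4). Theorem 2 now applies. ■

*Proof of Theorem 3:* Exchanging the first two indices of the array exchanges $\mathbf A$ and $\mathbf B$, so we may assume $J\le I$. The first row of $\mathbf B$ consists of ones, so no column is zero.

Put $m=\min(J,F)$. The leading $m\times m$ block of $\mathbf B$ is nonsingular, because a nonzero polynomial of degree less than $m$ cannot have $m$ distinct roots. Thus $r_{\mathbf B}=m$.

If $J\le F$, then (4) is the hypothesis. If $J>F$, then $I+r_{\mathbf B}+r_{\mathbf C}\ge(F+1)+F+1$, so (4) holds again. Theorem 2 applies in both cases. ■

*Proof of Corollary 1:* Take $F=r$ and $\mathbf C=(\mathbf{\Gamma JS})^T$. Each column of $\mathbf C$ is a nonzero multiple of a transposed row of $\mathbf S$, and so is nonzero. The columns of $\mathbf{\Gamma J}$ are nonzero and have disjoint supports, so this matrix has full column rank and $r_{\mathbf C}=r_{\mathbf S}$.

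Case i) is Theorem 2 with $(\mathbf A,\mathbf B)=(\mathbf T,\mathbf A_\theta)$. Case ii) is Theorem 2 with $(\mathbf A,\mathbf B)=(\mathbf A_\theta,\mathbf T)$, after exchanging the first two indices. Case iii) is Theorem 3. ■

*Steps in the Earlier Proofs of Theorem 1:* This list is for comparison and is not used above. Write $\mathbf A^{(m)}$ for the first $m$ rows of $\mathbf A$, and $\odot$ for the Khatri–Rao (columnwise Kronecker) product. Both routes begin by arranging the slices into a block Hankel matrix and factoring it as $(\mathbf A^{(L)}\odot\mathbf B)(\mathbf A^{(m)}\odot\mathbf C)^T$, with $L+m=I+1$.

- The proof in [1] then requires:
  - the Kruskal-rank of a Vandermonde matrix;
  - the bound $k_{\mathbf Y\odot\mathbf Z}\ge\min(k_{\mathbf Y}+k_{\mathbf Z}-1,F)$ for matrices without zero columns;
  - Kruskal's theorem over $\mathbb C$;
  - a choice of $L$, with a case analysis.
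- The route through [6] then requires:
  - the same two rank facts, or a substitute, and a choice of $L$ that gives both $\mathbf A^{(L-1)}\odot\mathbf B$ and $\mathbf A^{(m)}\odot\mathbf C$ full column rank;
  - uniqueness of a full-rank factorization up to a nonsingular $F\times F$ matrix;
  - a shift-invariance equation and uniqueness of its eigenvectors, to determine that matrix;
  - recovery of $\mathbf B$ and $\mathbf C$ from the two Khatri–Rao factors.
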